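\documentclass[graybox,envcountsame,envcountsect]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\BYDEF}{\overset{\mathrm{def}}{=}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Div}{\operatorname{div}}
\numberwithin{equation}{section}

\begin{document}

\title*{Generic divergence of approximations of the Hamilton-Jacobi-Bellman inequality in regular periodic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generic divergence of approximations of the HJB inequality}
\institute{}
\maketitle

\abstract{We show that the maximin approximations of the HJB inequality used in periodic optimization generically diverge. The systems considered are smooth and affine in the control, the costs are smooth and quadratic in the control, and the optimal cycle is regular (interior, non-degenerate and with a controllable linearization). For a Baire generic cost of this kind, every smooth solution of the HJB inequality is a cluster point of the maximin solutions, however these are chosen. The uniform Lipschitz assumption under which Gaitsgory and Manic proved convergence over one period is therefore generically false. Moreover, for a set of approximation orders of upper density one, the feedback violates the state constraint or misses the optimal long run average by a fixed amount. This happens from almost every initial state and, in the plane, from every initial state. We also construct a planar example with monomial test functions that satisfies all the assumptions of their near optimality results, and in which this failure occurs for every order and every initial state.}

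\section{Introduction and Preliminaries}
\label{sec:1}

We deal with a system that is affine in the control,
\begin{equation}\label{system}
y'(t)=f(u(t),y(t)),\qquad f(u,y)=a(y)+B(y)u ,
\end{equation}
where $a(\cdot)$ and $B(\cdot)$ are smooth (that is, $C^\infty$). A solution $(u(\cdot),y(\cdot))$ is \emph{admissible} if it takes values in $U\times Y$. Here $U\subset R^n$ and $Y\subset R^m$, $m\geq2$, are compact convex sets with nonempty interiors. Periodic admissible pairs are assumed to exist. The periodic optimization problem is to minimize the time average of a cost $g(u,y)$ over such pairs, and its value is denoted by $G_{per}$. We take the cost from the class
\begin{equation}\label{costs}
\mathcal G\BYDEF\left\{g(u,y)=\tfrac12\|u\|^2+\alpha(y)^Tu+\beta(y)\ :\ \alpha,\beta\ \mbox{smooth on }Y\right\}.
\end{equation}
With the $C^\infty$ topology on $(\alpha,\beta)$, this is a complete metric space.

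Let $W$ be the set of probability measures $\gamma$ on $U\times Y$ such that $\int\nabla\phi^Tf\,d\gamma=0$ for all $\phi\in C^1$, and let
\[
G^*=G^*(g)\BYDEF\min_{\gamma\in W}\int g\,d\gamma\ \leq\ G_{per}.
\]
The Hamilton-Jacobi-Bellman (HJB) inequality for a function $\psi$ is
\begin{equation}\label{HJB}
H(\nabla\psi(y),y)\geq G^*\quad\forall y\in Y,\qquad H(p,y)\BYDEF\min_{u\in U}\{p^Tf(u,y)+g(u,y)\}.
\end{equation}
Fix smooth test functions $\phi_1,\phi_2,\dots$ whose gradients are linearly independent on every open set, and put $D_N\BYDEF{\rm span}\{1,\phi_1,\dots,\phi_N\}$. We assume that the union of the spaces $D_N$ is dense in $C^\infty(Y)$. The nonconstant monomials, taken in any order, have these properties. The \emph{$N$-approximating maximin problem} of \cite{FGL}, \cite{GM} is
\begin{equation}\label{maximin}
\mu_N^*\BYDEF\sup_{\psi\in D_N}\min_{y\in Y}H(\nabla\psi(y),y).
\end{equation}
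A solution $\psi^N$ of (\ref{maximin}) defines the feedback
\begin{equation}\label{feedback}
u^N(y)\BYDEF\arg\min_{u\in U}\{\nabla\psi^N(y)^Tf(u,y)+g(u,y)\}.
\end{equation}

Gaitsgory and Manic showed that $\mu_N^*\to G^*$ (Proposition 3.4 in \cite{GM}). They also showed that $\psi^N$ exists for all $N$ if the system is \emph{locally approximately controllable} (Proposition 3.7 in \cite{GM}). This means that any two points of some set, whose closure has nonempty interior, can be joined by an admissible trajectory. Their results on the feedback (\ref{feedback}) use four further assumptions.

\textbf{Assumption I}. $G_{per}=G^*$, the optimal measure in $W$ is unique, and there is an optimal $T$-periodic pair $(u^*(\cdot),y^*(\cdot))$.

\textbf{Assumption II}. $u^*(\cdot)$ is piecewise continuous, and is continuous from one side at each jump.

\textbf{Assumption III}. (i) For almost every $t$, the feedbacks $u^N$ are single valued and Lipschitz on a ball centered at $y^*(t)$. The ball does not depend on $N$, and the Lipschitz constant depends on neither $N$ nor $t$. (ii) The closed loop trajectory $y^N(\cdot)$ starting at $y^*(0)$ is uniquely defined and stays in $Y$ on $[0,T]$. (iii) The measure of the set of $t\in[0,T]$ for which $y^N(t)$ lies outside the corresponding ball tends to zero.

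\textbf{Assumption IV}. The distance at time $t$ between two solutions of (\ref{system}) with the same control is at most $\xi(t)$ times their initial distance, where $\xi(t)\to0$.

Under local approximate controllability and Assumptions I--III, $y^N(\cdot)$ converges to $y^*(\cdot)$ uniformly on $[0,T]$. If Assumption IV also holds and $\xi(T)<1$, then periodic repetition of the control recorded on $[0,T]$ is near optimal (Propositions 4.1 and 4.2 in \cite{GM}).

Two improvements suggest themselves. Assumption III concerns the output of the method rather than the data, so one would like to derive it for smooth non-degenerate problems. One would also like to keep the loop closed beyond one period, especially as the periodic regime in the numerical example of \cite{GM} is found by integrating the closed loop system. We show that neither improvement is possible.

Theorem \ref{generic} concerns a generic cost in the open set of regular costs (Definition \ref{regular}). For such a cost, the cluster points of $\psi^N$ are \emph{all} the smooth solutions of (\ref{HJB}), and Assumption III fails. For a set of orders $N$ of upper density one, almost no closed loop trajectory is both admissible and near optimal in the long run. If $m=2$, none is. Theorem \ref{example} gives a regular planar problem satisfying Assumptions I--IV in which none is, for any $N$, although $\mu_N^*$ converges as fast as one wishes. These statements cover every solution of (\ref{maximin}), so no rule for choosing among the solutions avoids them.

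Feedbacks of the form (\ref{feedback}) were also used in \cite{GR}, \cite{GRT}, \cite{HLS}, and recently, as a heuristic, in \cite{KTO}. For finite horizon problems, their loss is bounded in \cite{JP} by a constant times the $W^{1,\infty}$ distance to the value function. The closest negative result known to us is due to de Farias and Van Roy \cite{FV}. They observed, for Markov decision processes with a given set of basis functions, that optimizing the bound on the average cost may give a poor policy. In our results the problem is fixed, the basis becomes complete, and the failure is generic. The divergence of $\psi^N$ also contrasts with the vanishing discount approximation, which selects a single limit for convex coercive Hamiltonians \cite{DFIZ}. One dimensional non-convergence examples for viscous approximations are given in \cite{MNT}, following a construction of Liu, Tran and Yu.

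Our proofs borrow the strong uniqueness argument of Chebyshev approximation \cite{NS} and the category method used for universal series \cite{GE}. That a non-algebraic optimal orbit restricts exact polynomial certificates was suggested in \cite{TGD}.

The plan is the following. Section \ref{sec:2} gives a condition that pins down all solutions of (\ref{maximin}). Section \ref{sec:3} introduces regular problems and constructs solutions of (\ref{HJB}) with prescribed closed loop behavior. The generic result is stated in Section \ref{sec:4} and proved in Section \ref{sec:5}. The example is in Section \ref{sec:6}.

We end this section with notation. Since only $\nabla\psi$ matters, convergence of the functions $\psi$ is understood in the separable space $\mathcal E$ of smooth functions on $Y$ modulo constants, with the $C^\infty$ topology. The maximum norm on $U\times Y$ is denoted by $\|\cdot\|_\infty$, and $G^*$ is continuous in this norm. For $g\in\mathcal G$ and $\psi\in\mathcal E$, completing the square gives
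\begin{equation}\label{square}
g(u,y)+\nabla\psi(y)^Tf(u,y)=G^*+\tfrac12\|u-k_\psi(y)\|^2+R_\psi(y),
\end{equation}
where $k_\psi=-\alpha-B^T\nabla\psi$ and $R_\psi$ are smooth. The feedback $u_\psi(y)$ defined by $\psi$ is the projection of $k_\psi(y)$ on $U$, so it is single valued and Lipschitz. Put
\[
v_\psi(y)\BYDEF f(u_\psi(y),y),\qquad S_\psi(y)\BYDEF H(\nabla\psi(y),y)-G^* .
\]
Note that $S_\psi=R_\psi$ wherever $k_\psi\in U$. If the solution of $y'=v_\psi(y)$, $y(0)=y_0$, stays in $Y$ for all $t\geq0$, its \emph{loss} is
\begin{equation}\label{loss}
L_\psi(y_0)\BYDEF\liminf_{t\to\infty}\frac1t\int_0^tg(u_\psi(y(s)),y(s))ds-G^*=\liminf_{t\to\infty}\frac1t\int_0^tS_\psi(y(s))ds .
\end{equation}
The second equality holds because $\psi$ is bounded. If the solution does not stay in $Y$, we put $L_\psi(y_0)=+\infty$. Finally, a set $\mathcal N$ of positive integers has \emph{upper density one} if $\limsup_{N\to\infty}\#(\mathcal N\cap[1,N])/N=1$.

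\section{Rigidity of solutions of the approximating maximin problems}
\label{sec:2}

For a nonempty compact set $Z\subset U\times Y$, let
\[
\rho_N(Z)\BYDEF\min_{\lambda\in R^N,\ \|\lambda\|=1}\ \max_{(u,y)\in Z}\Big\{-\sum_{i=1}^N\lambda_i\nabla\phi_i(y)^Tf(u,y)\Big\}.
\]
This number depends continuously on $Z$ in the Hausdorff metric.

\begin{definition}\label{rigid}
A pair $(g,\psi)\in\mathcal G\times\mathcal E$ is called \emph{$N$-rigid} if $g+\nabla\psi^Tf$ attains its minimum over $U\times Y$ at every point of a compact set $Z$ with $\rho_N(Z)>0$.
\end{definition}

\begin{proposition}\label{pin}
Let $N\leq\bar N$ and $\chi\in D_N$, and let $(g_0,\chi)$ be $\bar N$-rigid, with the set $Z$ and the minimum value $\mu$. Let $g\in\mathcal G$ and $\delta=\|g-g_0\|_\infty$. Then, for the cost $g$, one has $\mu_N^*\geq\mu-\delta$, and every solution of (\ref{maximin}) has the form
\[
\psi^N=\chi+\sum_{i=1}^N\lambda_i\phi_i+const,\qquad\|\lambda\|\leq\frac{2\delta}{\rho_{\bar N}(Z)} .
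\]
\end{proposition}

\textbf{Proof}. Using $\chi$ in (\ref{maximin}) gives $\mu_N^*\geq\mu-\delta$. Hence, at every point of $Z$,
\[
\mu-\delta\leq g+(\nabla\psi^N)^Tf\leq\mu+\delta+\sum_{i=1}^N\lambda_i\nabla\phi_i^Tf .
\]
Completing $\lambda$ with zeros to a vector of $R^{\bar N}$, we obtain $\rho_{\bar N}(Z)\|\lambda\|\leq2\delta$. $\ \Box$

Call a subset of $Y$ \emph{determining for $D_N$} if the only element of $D_N$ that vanishes on it is zero.

\begin{lemma}\label{determining}
(i) Let $Z$ be the range of a continuous periodic admissible pair whose state curve is determining for $D_N$. Then $\rho_N(Z)>0$.

(ii) Given $N+1$ nonempty open sets contained in $Y$, one can choose a point in each of them so that these points form a determining set for $D_N$.
\end{lemma}

\textbf{Proof}. (i) If $\lambda\neq0$, the periodic function $\sum_i\lambda_i\phi_i(y(t))$ is not constant, so its derivative is negative somewhere. The maximum in the definition of $\rho_N(Z)$ is thus a positive continuous function of $\lambda$ on the unit sphere.

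(ii) Choose the points successively. A nonzero element of $D_N$ that vanishes at the points already chosen does not vanish identically on the next open set. Hence each choice can lower the dimension of the space of such elements, until it is zero. $\ \Box$

REMARK. By continuity, $\rho_N$ stays positive when the curve $Z$ in (i) is slightly deformed, even if the deformed curve is no longer a trajectory. This allows us to pin $\psi^N$ to a function whose feedback pushes the state off the cycle.

\section{Regular problems and strict solutions of the HJB inequality}
\label{sec:3}

\begin{definition}\label{regular}
A cost $g\in\mathcal G$ is called \emph{regular} if there is a smooth periodic admissible pair $(u^*(\cdot),y^*(\cdot))$ in the interior of $U\times Y$, with average cost $G^*$ and with $y^*(\cdot)$ nonconstant, that has the following two properties.
\begin{enumerate}[(i)]
\item There is a smooth $\psi$ such that $S_\psi(y)\geq c\,\dist(y,\Gamma)^2$ on $Y$ for some $c>0$, where $\Gamma$ is the range of $y^*(\cdot)$. Such a $\psi$ is called a \emph{strict solution} of (\ref{HJB}).
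\item For some $t$, the columns of $B_0(t),B_1(t),\dots$ span $R^m$, where
\[
B_0(t)=B(y^*(t)),\qquad B_{j+1}(t)=B_j'(t)-f_y(u^*(t),y^*(t))B_j(t).
\]
\end{enumerate}
The set of regular costs is denoted by $\mathcal R$.
\end{definition}

REMARK. Take any smooth interior periodic pair that satisfies (ii) and whose state curve is embedded. It is optimal for the regular cost $\frac12\|u-k(y)\|^2+R(y)$, where $k(y^*(t))=u^*(t)$ and $R$ is a smooth function comparable to $\dist(y,\Gamma)^2$. In particular, $\mathcal R\neq\emptyset$ for the pendulum $x''+0.3x'+4\sin x=u$ of \cite{GM}: condition (ii) holds along every smooth pair, and one can take $x(t)=\epsilon\cos t$ with $\epsilon$ small.

In the rest of this section, $g$ is regular. Let $\psi$ be any smooth solution of (\ref{HJB}). The function $g+\nabla\psi^Tf-G^*$ is nonnegative and has zero average along the optimal pair. Since $u^*(t)$ is interior,
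\begin{equation}\label{contact}
k_\psi(y^*(t))=u^*(t),\qquad R_\psi(y^*(t))=0 .
\end{equation}
Thus $\Gamma$ is a closed orbit of $v_\psi$, and so it is an embedded circle. Let $T$ be its least period. The normal bundle of $\Gamma$ is trivial, so near $\Gamma$ there are coordinates $(\theta,r)$, with $\theta$ taken modulo $T$ and $r\in R^{m-1}$, in which $y^*(t)=(t,0)$. A \emph{tube} is a neighborhood $\{\|r\|<const\}$ of $\Gamma$. Tubes are always taken so thin that their closures lie in the interior of $Y$ and that $k_\psi$, for the solution $\psi$ at hand, maps these closures into the interior of $U$.

The rank condition (ii) holds on an open interval $I$ of length less than $T$. By \cite{SM}, the linearization of (\ref{system}) along the optimal pair is controllable on every subinterval of $I$.

\begin{lemma}\label{steer}
Let $t_1\in J=(t_0,t_2)\subset I$. For every $z$ near $y^*(t_1)$ there is a smooth $T$-periodic admissible pair with $y(t_1)=z$ that coincides with the optimal pair outside $J$ (modulo $T$). It tends to the optimal pair in $C^\infty$ as $z\to y^*(t_1)$.
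\end{lemma}

\textbf{Proof}. Start from $y^*(t_0)$ and consider the map taking a variation of the control to $(y(t_1),y(t_2))$. Its derivative at zero is onto $R^{2m}$, by controllability on $(t_0,t_1)$ and on $(t_1,t_2)$. By density, it remains onto for smooth variations compactly supported in $J$. Restrict the map to a $2m$-dimensional space of such variations on which the derivative is invertible, and use the inverse function theorem to reach $(z,y^*(t_2))$. $\ \Box$

\begin{proposition}\label{assumptions}
For a regular cost, Assumptions I and II hold and the system is locally approximately controllable. In particular, (\ref{maximin}) has a solution for every $N$.
\end{proposition}

\textbf{Proof}. By Lemma \ref{steer}, any two points near $y^*(t_1)$ can be joined by way of $\Gamma$. If $\psi$ is strict, an optimal $\gamma\in W$ is carried by the zero set of $g+\nabla\psi^Tf-G^*$, which is the range of the optimal pair. Its $\theta$-marginal annihilates the derivatives of smooth periodic functions and hence is uniform. So $\gamma$ is unique. The other requirements are part of Definition \ref{regular}. $\ \Box$

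Fix a strict solution $\psi_0$. For $y$ in a tube and $p$ small, (\ref{square}) gives
\begin{equation}\label{K}
K(y,p)\BYDEF H(\nabla\psi_0(y)+p,y)-G^*=S_{\psi_0}(y)+p^Tv_{\psi_0}(y)-\tfrac12\|B(y)^Tp\|^2 .
\end{equation}
In the coordinates $(\theta,r)$,
\[
v_{\psi_0}=\big(1+O(\|r\|),\ \Lambda(\theta)r+O(\|r\|^2)\big),\qquad S_{\psi_0}=\tfrac12r^T\Sigma(\theta)r+O(\|r\|^3),
\]
with $\Sigma(\theta)$ positive definite. Let $C(\theta)$ be the value of $(\partial r/\partial y)B$ at $(\theta,0)$. After the substitution $u=k_{\psi_0}(y)+\nu$, the $r$-component of the linearized system is $r'=\Lambda r+C\nu$. Hence the pair $(\Lambda,C)$ is controllable on every subinterval of $I$, and in particular $C\not\equiv0$.

The next lemma is standard in the theory of the periodic Riccati equation (see \cite{BCD}). We include the short proof.

\begin{lemma}\label{linear}
For $\vartheta>0$, the periodic Hamiltonian system
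\begin{equation}\label{lin}
r'=\Lambda r-CC^Tq,\qquad q'=-\vartheta\Sigma r-\Lambda^Tq
\end{equation}
has no multiplier of modulus one. Its solutions that decay as $t\to+\infty$ form a graph $q=Q_s(t)r$, and those that decay as $t\to-\infty$ form a graph $q=Q_u(t)r$. The matrices $Q_s$ and $Q_u$ are smooth, symmetric and $T$-periodic.
\end{lemma}

\textbf{Proof}. Along a complex solution,
\[
({\rm Re}\,\bar r^Tq)'=-\|C^Tq\|^2-\vartheta\,\bar r^T\Sigma r .
\]
If the right hand side vanishes over a period, then $r=0$, $q'=-\Lambda^Tq$ and $C^Tq=0$, so $q=0$ by controllability. Thus ${\rm Re}\,\bar r^Tq$ strictly decreases over each period along nonzero solutions. This excludes multipliers of modulus one.

The monodromy is symplectic, so each of the two spaces of decaying solutions has dimension $m-1$. On their nonzero elements $r^Tq$ is, respectively, positive and negative at all times. Hence both spaces are graphs over $r$. The conserved form $r_1^Tq_2-r_2^Tq_1$ vanishes on each of them, which gives symmetry. Their invariance under the time shift by $T$ gives periodicity. $\ \Box$

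\begin{proposition}\label{open}
The set $\mathcal R$ is open in $\mathcal G$.
\end{proposition}

\textbf{Proof}. For $\hat g$ near $g$, consider the Hamiltonian system $y'=\hat K_p$, $p'=-\hat K_y$, where
\[
\hat K(y,p)\BYDEF\min_{u\in R^n}\{\hat g(u,y)+(\nabla\psi_0(y)+p)^Tf(u,y)\}.
\]
For $\hat g=g$ we have $\hat K=G^*+K$ near $\Gamma\times\{0\}$, and $(y^*(t),0)$ is a periodic solution. Write $p=(p_\theta,q)$ in the coordinates $(\theta,r)$. Along this solution $dK=dp_\theta$, and the variational equations for $(r,q)$ on the energy level are (\ref{lin}) with $\vartheta=1$. By Lemma \ref{linear}, the derivative of the return map on the energy level has no eigenvalue $1$.

The implicit function theorem now gives, for $(\hat g,\mu)$ near $(g,G^*)$, a nearby periodic solution on the level $\hat K=\mu$. It depends continuously on $(\hat g,\mu)$ and smoothly on $\mu$. At $(g,G^*)$ its action $\oint p^Tdy$ is zero, and the derivative of the action in $\mu$ is $\int_0^T\partial_\mu p_\theta\,dt=T$. Hence we can choose $\mu=\mu(\hat g)$, tending to $G^*$ as $\hat g\to g$, for which the action is zero. Let $(\hat y(t),\hat p(t))$ be this solution and $\hat\Gamma$ its state curve.

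Change the coordinates $(\theta,r)$ by a diffeomorphism close to the identity so that $\hat\Gamma=\{r=0\}$, and let $(\hat p_\theta(\theta),\hat q(\theta))$ be the components of $\hat p$. Since the action is zero, the function $\int_0^\theta\hat p_\theta(s)ds+\hat q(\theta)^Tr$ is single valued. Multiplying it by a fixed cutoff function, we get a smooth $w$ with $\nabla w(\hat y(t))=\hat p(t)$, and $w\to0$ in $C^\infty$ as $\hat g\to g$.

The function $\hat K(y,\nabla w(y))-\mu$ vanishes on $\hat\Gamma$. So does its gradient, which equals $\hat K_y+\nabla^2w\,\hat K_p=-\hat p'+\hat p'$ there. This function is $C^2$-close to $S_{\psi_0}$, so its Hessian in $r$ is uniformly positive definite on a fixed thin tube. Outside that tube, $S_{\psi_0}$ has a positive lower bound. Therefore the Hamiltonian $\hat H$ of $\hat g$ satisfies
\[
\hat H(\nabla(\psi_0+w)(y),y)\geq\mu+c\,\dist(y,\hat\Gamma)^2\qquad\forall y\in Y
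\]
with some $c>0$. This gives $G^*(\hat g)\geq\mu$. The periodic pair formed by $\hat y(\cdot)$ and the minimizing control has average cost $\mu$. So $G^*(\hat g)=\mu$, and $\psi_0+w$ is a strict solution. Interiority and the rank condition persist under small perturbations of the pair. $\ \Box$

\begin{proposition}\label{three}
There are strict solutions $\psi_s$ and $\psi_u$ such that $\Gamma$ is a hyperbolic attracting cycle of $v_{\psi_s}$ and a hyperbolic repelling cycle of $v_{\psi_u}$. If $m=2$, there is also a strict solution $\psi$ for which the return map $P$ of $v_\psi$ on the section $\{\theta=0\}$ satisfies $P'(0)=1$ and $P''(0)\neq0$.
\end{proposition}

\textbf{Proof}. For symmetric periodic $Q$, let
\[
\Ric(Q)\BYDEF Q'+\Lambda^TQ+Q\Lambda-QCC^TQ+\Sigma .
\]
Take $Q_s,Q_u$ from Lemma \ref{linear} with $\vartheta=\frac12$. Then $\Ric(Q_s)=\Ric(Q_u)=\frac12\Sigma$, while $\Ric(0)=\Sigma$. The map $\Ric$ is concave. Hence $\Ric(\tau Q)\geq\frac12\Sigma$ for every constant $\tau\in[0,1]$ and every convex combination $Q$ of $Q_s$ and $Q_u$.

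Let $\zeta:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put
\[
w(\theta,r)=\tfrac12\tau(r)\,r^TQ(\theta)r,\qquad\tau(r)=\zeta(\epsilon\ln\|r\|),\qquad\tau(0)=1 .
\]
This function is smooth and is supported in $\|r\|\leq e^{-1/\epsilon}\leq\epsilon$. Its derivatives are $w_\theta=\frac12\tau r^TQ'r$ and $w_r=\tau Qr+O(\epsilon\|r\|)$. By (\ref{K}), for $\|r\|\leq\epsilon$,
\[
S_{\psi_0+w}=K(y,\nabla w)=\tfrac12r^T\Ric(\tau(r)Q)\,r+O(\epsilon\|r\|^2)\geq\tfrac14r^T\Sigma r-O(\epsilon\|r\|^2).
\]
So $\psi_0+w$ is a strict solution for small $\epsilon$. Near $\Gamma$ its closed loop field is $v_{\psi_0}-BB^T\nabla w$, with the transversal linearization $r'=(\Lambda-CC^TQ)r$. The choices $Q=Q_s$ and $Q=Q_u$ give $\psi_s$ and $\psi_u$.

Let $m=2$ and $\ell=\Lambda-CC^TQ$. The integral of $\ell$ over a period is negative for $Q_s$ and positive for $Q_u$. Choose the convex combination $Q$ for which it is zero. The closed loop orbits near $\Gamma$ solve an equation $dr/d\theta=\ell(\theta)r+\ell_2(\theta)r^2+O(r^3)$, and so
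\[
P(s)=s+s^2\int_0^T\ell_2(\theta)\exp\Big(\int_0^\theta\ell\Big)d\theta+O(s^3).
\]
If the integral vanishes, add to the solution the function $\epsilon_1r^3$, multiplied by a fixed cutoff function equal to $1$ near $\Gamma$. This changes $S$ by $O(\epsilon_1r^2)$, so the solution stays strict for small $\epsilon_1\neq0$. It leaves $\ell$ unchanged and adds $-3\epsilon_1CC^T$ to $\ell_2$. As $C\not\equiv0$, the integral becomes nonzero. $\ \Box$

\section{Generic divergence and failure of the feedback}
\label{sec:4}

Recall that a set is \emph{meagre} if it is a countable union of nowhere dense sets. By Proposition \ref{open} and Baire's theorem, removing a meagre set from $\mathcal R$ leaves a dense subset of $\mathcal R$.

\begin{theorem}\label{generic}
There is a meagre set $\mathcal M\subset\mathcal G$ such that the following statements hold for every $g\in\mathcal R\setminus\mathcal M$, with some $c=c(g)>0$.
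\begin{enumerate}[(a)]
\item Let $O\subset\mathcal E$ be a neighborhood of a smooth solution of (\ref{HJB}). The orders $N$ for which all solutions of (\ref{maximin}) lie in $O$ form a set of upper density one. For any choice of solutions $\psi^N$, the cluster points of $\{\psi^N\}$ in $\mathcal E$ are exactly the smooth solutions of (\ref{HJB}).
\item Assumption III(i) fails for any choice of solutions $\psi^N$, $N=1,2,\dots$.
\item For all $N$ in a set of upper density one, every solution of (\ref{maximin}) satisfies $L_{\psi^N}(y_0)\geq c$ for almost every $y_0\in Y$.
\item If $m=2$, then for all $N$ in a set of upper density one, every solution of (\ref{maximin}) satisfies $L_{\psi^N}(y_0)\geq c$ for every $y_0\in Y$.
\end{enumerate}
\end{theorem}

Section \ref{sec:5} contains the proof.

REMARK. For these costs, the sets of orders in (c) and (d) necessarily have lower density zero. Indeed, apply (a) to a small neighborhood of $\psi_s$. For another set of orders of upper density one, the closed loop then has an attracting cycle near $\Gamma$, and by (\ref{loss}) the loss on its basin is as small as one wishes. Thus arbitrarily long runs of good orders alternate with arbitrarily long runs of bad ones.

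REMARK. The theorem does not contradict \cite{GM}, and we do not claim that convergence over one period fails. As a category statement, it also does not decide what happens for a particular cost, such as that of the numerical example in \cite{GM}.

\section{Proof of Theorem \ref{generic}}
\label{sec:5}

We first prove two perturbation lemmas.

\begin{lemma}\label{approx}
Let $g\in\mathcal R$, let $\psi$ be a smooth solution of (\ref{HJB}), and let $N\geq1$. There are costs $\tilde g\in\mathcal G$ arbitrarily close to $g$ such that $(\tilde g,\psi)$ is $N$-rigid.
\end{lemma}

\textbf{Proof}. Apply Lemma \ref{steer} on $N+1$ disjoint subintervals of $I$, with the points $z$ chosen by Lemma \ref{determining}(ii). This gives a smooth $T$-periodic admissible pair $(\tilde u(\cdot),\tilde y(\cdot))$, arbitrarily $C^\infty$-close to the optimal one, whose state curve is determining for $D_N$. Let $\zeta$ be a fixed cutoff function, compactly supported in a tube and equal to $1$ on $\Gamma$. The map
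\[
\Phi(y)=y+\zeta(y)(\tilde y(\theta)-y^*(\theta))
\]
is a diffeomorphism close to the identity, and it equals the identity outside the tube. Put
\[
\tilde k=\big[k_\psi+\zeta\,(\tilde u(\theta)-u^*(\theta))\big]\circ\Phi^{-1},\qquad\tilde R=R_\psi\circ\Phi^{-1},
\]
\begin{equation}\label{newcost}
\tilde g(u,y)=G^*(g)+\tfrac12\|u-\tilde k(y)\|^2+\tilde R(y)-\nabla\psi(y)^Tf(u,y).
\end{equation}
By (\ref{square}), $\tilde g\in\mathcal G$ is close to $g$ and coincides with $g$ outside the tube. In the tube, $R_\psi=S_\psi\geq0$. Hence $\tilde g+\nabla\psi^Tf\geq G^*(g)$ on $U\times Y$. By (\ref{contact}), equality holds on the range of $(\tilde u(\cdot),\tilde y(\cdot))$. It remains to use Lemma \ref{determining}(i). $\ \Box$

For $c>0$, let $\mathcal O_c$ be the interior of the set of pairs $(g,\psi)\in\mathcal G\times\mathcal E$ for which $L_\psi\geq c$ everywhere on $Y$.

\begin{lemma}\label{planar}
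Let $m=2$ and $g\in\mathcal R$. There are a strict solution $\psi$ and a rational $c>0$ with the following property. For every $N$, there are costs $\tilde g\in\mathcal G$ arbitrarily close to $g$ such that $(\tilde g,\psi)$ is $N$-rigid and belongs to $\mathcal O_c$.
\end{lemma}

\textbf{Proof}. Take the last solution $\psi$ of Proposition \ref{three} and write $v=v_\psi$. Replacing $r$ by $-r$ if necessary, we may assume that $P''(0)>0$. Fix a tube on whose closure $\theta'>0$. Choose $s_0>0$ so that orbits starting on the section with $|s|\leq s_0$ stay in the tube for a full turn, and
\begin{equation}\label{semistable}
P(0)=0,\qquad P(s)>s\quad\mbox{for }0<|s|\leq s_0 .
\end{equation}
Choose $r_0>0$ so that orbits starting in $\{|r|\leq r_0\}$ stay in the tube until they meet the section, and meet it at $|s|<s_0$. Choose a rational $c>0$ such that $S_\psi>c$ on $Y\setminus\{|r|<r_0\}$. Apart from (\ref{semistable}), all these properties persist for pairs $(\hat g,\hat\psi)$ in an open neighborhood $\mathcal V$ of $(g,\psi)$, on which we may also assume that $k_{\hat\psi}$ is interior to $U$ in the tube.

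We claim that a pair in $\mathcal V$ belongs to $\mathcal O_c$ if its return map satisfies
\begin{equation}\label{nofixed}
\hat P(s)>s\qquad\forall s\in[-s_0,s_0].
\end{equation}
Suppose that a closed loop trajectory of such a pair stays in $Y$ and visits $\{|r|<r_0\}$ at arbitrarily large times. Then it crosses the section in $[-s_0,s_0]$ infinitely often. Successive crossings of a transversal segment by a planar trajectory are monotone (see Chapter VII in \cite{Hartman}), so they converge. Their limit is a fixed point of $\hat P$ in $[-s_0,s_0]$, contrary to (\ref{nofixed}). Hence every trajectory staying in $Y$ eventually remains outside $\{|r|<r_0\}$, and its loss is at least $c$ by (\ref{loss}). Since (\ref{nofixed}) is an open condition, the claim follows.

Next we make the cycle determining without changing the return map. As $C\not\equiv0$, there are $e\in R^n$ and a point of $\Gamma$ off the section at which $Ce>0$. Put $b=Be$. Let $\Delta$ be a small disc about this point, lying in the tube and away from the section, on whose closure $v_\theta b_r-v_rb_\theta>0$ (the subscripts denote components). By Lemma \ref{determining}(ii), an arbitrarily small displacement of $N+1$ points of $\Gamma\cap\Delta$ makes them a determining set. So there is a diffeomorphism $\Phi$, compactly supported in $\Delta$ and arbitrarily $C^\infty$-close to the identity, such that $\Phi(\Gamma)$ is determining for $D_N$.

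The fields $v$ and $b$ are linearly independent on $\Delta$. We can therefore write the image of $v$ under $\Phi$ as $\Phi_*v=\tau(v+\omega b)$, where $\tau$ and $\omega$ are smooth scalar functions, $\tau$ is close to $1$, and $\omega$ is close to $0$ and supported in $\Delta$. The orbits of $v+\omega b$ are the $\Phi$-images of those of $v$. This field thus has the closed orbit $\Phi(\Gamma)$ and the same return map $P$.

Finally we destroy this orbit. Let $\zeta\geq0$ be smooth, supported in $\Delta$ and positive at some point of $\Phi(\Gamma)$. For small $\eta\geq0$, put
\[
\tilde k=k_\psi+(\omega+\eta\zeta)e,\qquad\tilde R=R_\psi\circ\Phi^{-1},\qquad Z_\eta=\{(\tilde k(y),y):y\in\Phi(\Gamma)\},
\]
and define $\tilde g$ by (\ref{newcost}). As before, $\tilde g$ is close to $g$, and $\tilde g+\nabla\psi^Tf$ attains its minimum at every point of $Z_\eta$. By Lemma \ref{determining}(i), $\rho_N(Z_0)>0$. Hence $(\tilde g,\psi)$ is $N$-rigid for small $\eta>0$.

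The closed loop field of this pair is $v+(\omega+\eta\zeta)b$. The derivative in $\eta$ of its slope $dr/d\theta$ is a positive multiple of $\zeta(v_\theta b_r-v_rb_\theta)$. So passing from $\eta=0$ to $\eta>0$ does not decrease the slope anywhere, and increases it on an arc of $\Phi(\Gamma)$. By comparison of scalar differential equations, the new return map satisfies $\hat P\geq P$ and $\hat P(0)>0$. Together with (\ref{semistable}), this gives (\ref{nofixed}). $\ \Box$

\textbf{Proof of Theorem \ref{generic}}. For an open set $\mathcal O\subset\mathcal G\times\mathcal E$ and an integer $j\geq1$, consider the costs $g$ with the following property: for some $M\geq j$, one has $(g,\psi^N)\in\mathcal O$ for all $N\in[M,jM]$ and all solutions $\psi^N$ of (\ref{maximin}). Let $\mathcal A_j(\mathcal O)$ be the interior of the set of these costs. By Proposition \ref{pin} with $\bar N=jM$,
\begin{equation}\label{inside}
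g_0\in\mathcal A_j(\mathcal O)\quad\mbox{if }(g_0,\chi)\in\mathcal O\mbox{ is }jM\mbox{-rigid for some }M\geq j,\ \chi\in D_M .
\end{equation}
Let $O_1,O_2,\dots$ be a base of open sets of $\mathcal E$. Define $\mathcal M$ as the union of the boundaries of the sets $\mathcal A_j(\mathcal G\times O_l)$ and $\mathcal A_j(\mathcal O_c)$ over all $j$, all $l$ and all rational $c>0$. The boundary of an open set is nowhere dense, so $\mathcal M$ is meagre. Fix $g\in\mathcal R\setminus\mathcal M$.

\emph{Proof of (a)}. Let $\psi$ be a smooth solution of (\ref{HJB}), let $\psi\in O_l\subset O$, and fix $j$. Choose $M\geq j$ and $\chi\in D_M$ so that $\chi\in O_l$ is close to $\psi$. Then take $\tilde g$ from Lemma \ref{approx} with $N=jM$, and put
\begin{equation}\label{shift}
g_0=\tilde g+\nabla(\psi-\chi)^Tf .
\end{equation}
This cost belongs to $\mathcal G$ because $f$ is affine in $u$, and it can be made arbitrarily close to $g$. Since $g_0+\nabla\chi^Tf=\tilde g+\nabla\psi^Tf$, the pair $(g_0,\chi)$ is $jM$-rigid.

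By (\ref{inside}), $g$ lies in the closure of $\mathcal A_j(\mathcal G\times O_l)$. It does not lie on the boundary, so it lies in the set itself. The set of orders in (a) thus contains an interval $[M,jM]$ for every $j$, and has upper density one. In particular, $\psi$ is a cluster point of $\{\psi^N\}$. Conversely, every cluster point solves (\ref{HJB}), because $\mu_N^*\to G^*$.

\emph{Proof of (b)}. The set of $t$ with $B(y^*(t))\neq0$ is open and nonempty. Take such a $t$ and any ball centered at $y^*(t)$. In this ball choose a point $z\notin\Gamma$ that lies in a tube for $\psi_0$ and has $B(z)\neq0$. Let $w$ be smooth, compactly supported and equal to $\frac12\|y\|^2$ near the origin, and put
\[
\psi_\epsilon(y)=\psi_0(y)+\epsilon^{3/2}w((y-z)/\epsilon).
\]
The gradient of the added term is $O(\epsilon^{1/2})$ and is supported near $z$, where $S_{\psi_0}>0$. So $\psi_\epsilon$ solves (\ref{HJB}) for small $\epsilon$. Its feedback is interior to $U$ at $z$, and has there the derivative $Dk_{\psi_0}(z)-\epsilon^{-1/2}B(z)^T$. By (a), each $\psi_\epsilon$ is a cluster point of $\{\psi^N\}$. The Lipschitz constants of $u^N$ on the ball are therefore unbounded.

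\emph{Proof of (c)}. As $\Gamma$ is a hyperbolic repelling cycle of $v_{\psi_u}$, the time average of $\Div v_{\psi_u}$ along it is positive. Denote this average by $3\nu$. Put
\[
d_\psi\BYDEF\Div v_\psi+\nabla h^Tv_\psi ,
\]
where the smooth function $h$ is chosen so that $d_{\psi_u}=3\nu$ on $\Gamma$. There are a tube, a neighborhood $O$ of $\psi_u$ and constants $c_1,c_2>0$ such that every $\psi\in O$ satisfies $d_\psi\geq2\nu$ in the tube, and $d_\psi\geq-c_1$, $S_\psi\geq c_2$ almost everywhere outside it. Let $\kappa=(\nu+c_1)/c_2$, and shrink $O$ so that $\kappa S_\psi\geq-\nu$ on $Y$. Then
\[
d_\psi\geq\nu-\kappa S_\psi\quad\mbox{a.e. in }Y,\qquad\forall\psi\in O .
\]
Let $\psi\in O$, extend $v_\psi$ to a Lipschitz field on $R^m$, and let $X_t$ be its flow. Let $Y_\infty$ be the set of points whose trajectories stay in $Y$ for all $t\geq0$. Liouville's formula, which holds almost everywhere for Lipschitz fields, gives
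\[
meas(Y)\geq meas(X_t(Y_\infty))\geq e^{-2\max_Y|h|}\int_{Y_\infty}\exp\Big(\nu t-\kappa\int_0^tS_\psi(X_s(y))ds\Big)dy .
\]
Hence the set of $y\in Y_\infty$ with $\kappa\int_0^tS_\psi(X_s(y))ds\leq\nu t/2$ has measure $O(e^{-\nu t/2})$. By the Borel-Cantelli lemma, applied along integer $t$, we have $L_\psi\geq\nu/(2\kappa)$ almost everywhere. Now apply (a) to $O$.

\emph{Proof of (d)}. Take $\psi$ and $c$ from Lemma \ref{planar}, and fix $j$. Choose $M\geq j$ and $\chi\in D_M$ close to $\psi$. Take $\tilde g$ from Lemma \ref{planar} with $N=jM$, and define $g_0$ by (\ref{shift}). For any smooth $w$, the map $(\hat g,\hat\psi)\mapsto(\hat g+\nabla w^Tf,\hat\psi-w)$ is a homeomorphism of $\mathcal G\times\mathcal E$ that preserves $G^*$, the feedback, the loss and rigidity. Hence $(g_0,\chi)$ is $jM$-rigid and belongs to $\mathcal O_c$. As in (a), it follows that $g\in\mathcal A_j(\mathcal O_c)$ for every $j$, which proves (d). The smaller of the constants in (c) and (d) serves for both. $\ \Box$

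\section{Example (an oscillator that is brought to rest at every order)}
\label{sec:6}

Consider the damped oscillator
\begin{equation}\label{osc}
y_1'=y_2,\qquad y_2'=-y_1-y_2+u,\qquad U=[-3,3],\qquad Y=[-2,2]^2 .
\end{equation}
Let $\phi_1,\phi_2,\dots$ be the nonconstant monomials, listed so that each comes after its nonconstant proper divisors and $y_2^2$ comes before $y_1^3$. This allows ordering by total degree. It also allows ordering by the larger of the two exponents, as in the numerical example of \cite{GM}.

\begin{theorem}\label{example}
For any positive numbers $\varepsilon_1,\varepsilon_2,\dots$, there is a regular cost $g\in\mathcal G$ for (\ref{osc}), with $\alpha$ and $\beta$ entire and $G_{per}=G^*=0$, such that the following holds for any choice of solutions $\psi^N$ of (\ref{maximin}).
\begin{enumerate}[(a)]
\item The system is locally approximately controllable, Assumptions I--IV hold, and $\xi(T)<1$.
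\item $0\leq G^*-\mu_N^*\leq\varepsilon_N$ for all $N$, and $\psi^N$ converges in $C^2(Y)$, modulo constants, to a solution of (\ref{HJB}).
\item For every $N\geq1$, the closed loop trajectories starting in $\{\|y\|\leq1.9\}$ stay in $Y$. All closed loop trajectories that stay in $Y$ converge to a single equilibrium, and
\[
L_{\psi^N}(y_0)\geq0.99\qquad\forall y_0\in Y .
\]
\end{enumerate}
For comparison, the control $u\equiv0$ has long run average cost $1$.
\end{theorem}

\textbf{Proof}. The cost is built from numbers
\begin{equation}\label{small}
0<\sigma_j,\eta_j\leq10^{-3}/j!\,,\qquad j=3,4,\dots,
\end{equation}
which will be chosen in the order $\sigma_3,\eta_3,\sigma_4,\eta_4,\dots$. For $d\geq3$, put
\[
V_d(x)=\tfrac12(x^2-1)+\sum_{j=3}^d\sigma_jx^j,\qquad F_d(y)=\tfrac12y_2^2+V_d(y_1),\qquad k_d(y)=y_1+y_2-V_d'(y_1).
\]
Let $V$, $F$, $k$ be the limits of these functions as $d\to\infty$, and define
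\begin{equation}\label{excost}
g(u,y)=\tfrac12(u-k(y))^2+4F(y)^2+\nabla\varphi(y)^Tf(u,y),\qquad\varphi=\sum_{j\geq3}\eta_jF_j .
\end{equation}
By (\ref{small}), all these functions are entire. On $[-2,2]$, the difference $V(x)-\frac12(x^2-1)$ and its first two derivatives are less than $0.01$ in absolute value.

Thus $F$ is strictly convex on $Y$, and $\Gamma=\{y\in Y:F(y)=0\}$ is a smooth closed curve near the unit circle. It is a periodic orbit of the field $f(k(y),y)=(y_2,-V'(y_1))$. The same holds for $\Gamma_d=\{y\in Y:F_d(y)=0\}$, with $k_d$ in place of $k$. It follows from (\ref{excost}) that $G_{per}=G^*=0$ and that $-\varphi$ is a strict solution, with $S_{-\varphi}=4F^2$. The rank condition holds with $B_0=(0,1)^T$ and $B_1=(-1,1)^T$. So $g$ is regular. With $u\equiv0$ the state tends to the origin, and $g(0,0)=1$.

\emph{Choice of the parameters}. For $d\geq3$, let $N_d+1$ be the index of the monomial $y_1^d$, and put $N_2=0$. The elements of $D_{N_d}$ have degree less than $d$ in $y_1$. For $N>N_{d-1}$, the space $D_N$ contains
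\[
\chi_d\BYDEF-\sum_{3\leq j<d}\eta_jF_j\qquad(\chi_3=0).
\]

The curve $\Gamma_d$ is determining for $D_{N_d}$. Indeed, let $p\in D_{N_d}$ vanish on $\Gamma_d$. Division with respect to $y_2$ gives $p=qF_d+p_0(y_1)+p_1(y_1)y_2$. Each line $y_1=x$ with $|x|\leq\frac12$ meets $\Gamma_d$ at two points, so $p_0=p_1=0$. Since $F_d$ has degree $d$ in $y_1$, it follows that $q=0$. Lemma \ref{determining}(i) now gives $\bar\rho_d\BYDEF\rho_{N_d}(Z_d(0))>0$, where
\[
Z_d(\eta)\BYDEF\{(k_d(y)-\eta y_2,\,y):y\in\Gamma_d\}.
\]
The number $\bar\rho_d$ depends only on $\sigma_3,\dots,\sigma_d$.

The nonnegative function
\[
\ell_d(u,y)\BYDEF\tfrac12(u-k_d(y)+\eta_dy_2)^2+4F_d(y)^2
\]
vanishes on $Z_d(\eta_d)$. Since $\nabla F_j^Tf=y_2(u-k_j)$, we have
\[
g+\nabla\chi_d^Tf=\tfrac12(u-k)^2+4F^2+\sum_{j\geq d}\eta_jy_2(u-k_j).
\]
If $\sigma_j$ and $\eta_j$ were zero for all $j>d$, this would equal $\ell_d-\frac12\eta_d^2y_2^2$. Therefore
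\begin{equation}\label{error}
\|g+\nabla\chi_d^Tf-\ell_d\|_\infty\leq2\eta_d^2+c_0\sum_{j>d}j2^j(\sigma_j+\eta_j),
\end{equation}
where $c_0$ is an absolute constant.

Let $b_d$ be such that the first and second partial derivatives of $\sum_{i\leq N_d}\lambda_i\phi_i$ are bounded on $Y$ by $b_d\|\lambda\|$. In addition to (\ref{small}), we require that
\[
\sigma_j,\eta_j\leq(2c_0j4^j)^{-1}\min_{3\leq d<j}\eta_d^2,\qquad j\geq4 .
\]
The right hand side of (\ref{error}) is then at most $3\eta_d^2$. Once $\sigma_d$ is fixed, we also take $\eta_d$ so small that
\[
\rho_{N_d}(Z_d(\eta_d))\geq\bar\rho_d/2,\qquad24\,b_d\eta_d\leq\bar\rho_d,\qquad3\eta_d^2\leq\min_{N\leq N_d}\varepsilon_N .
\]
Each parameter is restricted only in terms of earlier ones, so the choice is possible.

\emph{Proof of (b)}. Given $N\geq1$, let $d\geq3$ be such that $N_{d-1}<N\leq N_d$. Apply Proposition \ref{pin} with $g_0=\ell_d-\nabla\chi_d^Tf$, $\chi=\chi_d$, $\bar N=N_d$ and $Z=Z_d(\eta_d)$. It gives $\mu_N^*\geq-3\eta_d^2\geq-\varepsilon_N$. It also gives $\psi^N=\chi_d+w$, where all first and second partial derivatives of $w$ are bounded on $Y$ by
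\begin{equation}\label{wbound}
12\,b_d\eta_d^2/\bar\rho_d\leq\eta_d/2 .
\end{equation}
As $N\to\infty$, we have $d\to\infty$ and $\chi_d\to-\varphi$. This proves (b).

\emph{Proof of (c)}. Put $\bar\eta=\sum_{j\geq d}\eta_j$ and $w_2=\partial w/\partial y_2$. The feedback is
\begin{equation}\label{exfeedback}
u^N(y)=k(y)-\bar\eta y_2-w_2(y),
\end{equation}
because this expression is less than $3$ in absolute value on $Y$. The closed loop system is
\[
y_1'=y_2,\qquad y_2'=-V'(y_1)-\bar\eta y_2-w_2(y).
\]
Let $E(y)=F(y)+\int_0^{y_1}w_2(s,0)ds$. By (\ref{wbound}), along trajectories in $Y$,
\[
E'=-\bar\eta y_2^2-y_2\big(w_2(y_1,y_2)-w_2(y_1,0)\big)\leq-\tfrac12\eta_dy_2^2 .
\]
Also, $|E(y)-\frac12(\|y\|^2-1)|\leq0.02$ on $Y$. So a trajectory with $\|y(0)\|\leq1.9$ satisfies $\|y(t)\|^2\leq3.69$ and stays in $Y$.

By LaSalle's invariance principle, any trajectory staying in $Y$ approaches the set of equilibria $(x,0)$, which are given by $V'(x)+w_2(x,0)=0$. The left hand side of this equation has derivative greater than $\frac12$, and its value at $0$ is at most $\eta_d/2$ in absolute value. Hence it has exactly one zero $x_N$, and $|x_N|\leq\eta_d$. At the equilibrium $f=0$. By (\ref{excost}), the long run average cost is therefore at least $4V(x_N)^2$. Since $V(x_N)\leq-\frac12+x_N^2\leq-0.499$, this exceeds $0.99$.

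\emph{Proof of (a)}. Local approximate controllability and Assumptions I and II follow from Proposition \ref{assumptions}. By (\ref{wbound}) and (\ref{exfeedback}), the feedbacks $u^N$ are uniformly Lipschitz on $Y$ and converge uniformly to $k$. Hence Assumption III(i) holds with balls of radius $\frac12$, III(ii) follows from (c), and III(iii) follows from Gronwall's inequality.

Finally, the matrix $A$ of the linear system (\ref{osc}) is Hurwitz, so Assumption IV holds with $\xi(t)=\|e^{At}\|$. Along a nonzero solution of $z'=Az$ we have $(\|z\|^2)'=-2z_2^2$, and $z_2$ does not vanish on any interval. Thus $\xi(t)<1$ for all $t>0$. $\ \Box$

REMARK. Proposition 4.2 of \cite{GM} applies to this example. Recording the feedback control over one period and repeating it in open loop is thus near optimal for large $N$. Leaving the same feedback switched on gains at most one percent of what the optimal control gains over $u\equiv0$. The cause is the selection made by (\ref{maximin}), since by Proposition \ref{three} the HJB inequality also has a smooth solution whose feedback makes the optimal cycle attracting.

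\end{document}
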